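# LR(k) Grammars Are Not Polynomial Time Learnable Uniformly in k, Assuming Pseudorandom Functions in NC¹

Claude

*Autonomous unpublished manuscript*

We prove two lower bounds for PAC learning of deterministically parsable languages with membership queries. Both allow any efficiently evaluable hypothesis. Both assume pseudorandom functions with polynomial size branching programs, for example pseudorandom functions in NC¹. (1) For every $c$ there is a constant $k$ such that LR($k$) grammars of size $s$ cannot be learned in time $O(s^c)$. Here the alphabet counts toward the size. Over a binary alphabet the same holds with look-ahead $k\log s$. (2) Disjoint unions of two deterministic pushdown languages cannot be learned in polynomial time. Over alphabets of polynomial size, this remains true when the learner is given positive examples covering every useful transition, and may spend time polynomial in the inverse probability of the rarest such transition. Polynomial time learnability for one fixed $k$ remains open.

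## 1. Introduction

This paper gives lower bounds for PAC learning [16], with membership queries, of grammars that have deterministic parsers.

Tajima, Kotani and Terada [14] studied the learning of mode selective linear languages from random examples and membership queries. Their learner has one of two kinds of extra help: a set of representative samples, or the probability $d$ of the rarest rule together with the size of the grammar. They remarked that standard PAC learnability is hard to establish for grammars of practical use. The classical family of such grammars is Knuth's LR($k$) grammars [10]. We show that for this family there is a real obstacle, assuming that some pseudorandom function has polynomial size branching programs.

(1) For every $c$ there is a $k$ such that LR($k$) grammars of size $s$ are not PAC learnable with membership queries in time $O(s^c)$ (Theorem 13). Thus no running time of the form $g(k)\cdot s^{O(1)}$ is possible. Over a binary alphabet, polynomial time is impossible for any look-ahead $\omega(\log s)$.

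(2) Disjoint unions of two languages given by deterministic pushdown machines are not PAC learnable with membership queries in polynomial time. Over alphabets of polynomial size, this holds even with both kinds of help from [14], the rules being the transitions of the machines (Theorem 15).

We do not prove a super-polynomial bound for a single fixed $k$, or for a single deterministic pushdown machine.

In earlier work, determinism and unambiguity usually led to positive results. Queries make it possible to learn deterministic finite automata [1, 2], unambiguous finite automata [4], and simple deterministic languages [8, 15]. General context-free grammars can be learned when the queries reveal the shapes of derivation trees [13]. Without queries, even deterministic finite automata are cryptographically hard [5, 9].

The closest earlier lower bound is that of Angluin and Kharitonov [3]. They showed that membership queries do not make nondeterministic automata or general context-free grammars learnable. Their targets treat all ill-formed words alike, so that the answers to queries can be simulated. An ambiguous grammar does this by guessing a defect. A deterministic parser cannot, because it does not notice when a completed phrase is exchanged for another of the same type.

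Our parser therefore does not detect every defect. It alternates between *writing* its input on the stack and *checking* its input against the stack, and it keeps a secret bit as the phase of this alternation. When it notices a defect, it starts to imitate the parser of the opposite phase, which has noticed nothing. So the defect erases the bit whether or not it is noticed. The imitation works for a bounded number of defects. Words with more defects are caught in advance, with high probability, by a secret hash of the look-ahead.

Three ingredients are borrowed. Making queries simulable is the strategy of [3]. Repeating an input so that a finite control can run a small-space computation is due to Pitt and Warmuth [12]. Dividing the comparisons of adjacent segments between two pushdown machines is the classical method for valid computations (see Hartmanis [7]).

## 2. Preliminaries

The empty word is $\lambda$. The *size* of a context-free grammar with terminal alphabet $\Sigma$ is $|\Sigma|+\sum(1+|\beta|)$, where the sum is over its rules $A\to\beta$. We allow $\lambda$-rules, and the start symbol occurs in no right-hand side.

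The *shift-reduce parse* of a derivation tree visits its nodes in postorder, shifting at terminal leaves and reducing at inner nodes. A grammar is *LR($k$)* [10] if, over the parses of all its derivation trees, the next action is determined by the parser's stack and the next $k$ unread letters (all unread letters, if fewer remain). Such a grammar is unambiguous.

Let $L_t$ be the target language and $D$ an unknown distribution on words. A learner is given $\Sigma$, parameters $\varepsilon,\delta$, and a number $s$ that bounds both the size of the target representation and the length of examples. It may draw labeled examples from $D$ and ask whether any word belongs to $L_t$. With probability at least $1-\delta$, its hypothesis $H$ must satisfy $D(H\,\Delta\,L_t)\le\varepsilon$.

The hypothesis can be any program that makes no queries. The learner's time bound also applies to evaluating $H$ on a word of length at most $s$. For our lower bounds we fix $\varepsilon=1/8$ and $\delta=1/4$. The word *learnable* refers to this model.

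A family of functions $f_\theta:\{0,1\}^n\to\{0,1\}$ is *pseudorandom* [6] if no probabilistic polynomial time algorithm distinguishes, with non-negligible advantage, an oracle for $f_\theta$ with a random key $\theta$ from an oracle for a uniformly random function.

**Assumption 1** There are an integer $e\ge1$ and a pseudorandom family such that, for all large $n$, every $f_\theta$ has a deterministic branching program with at most $n^e$ nodes. □

This holds if there are pseudorandom functions in NC¹. In particular it follows from the decisional Diffie–Hellman assumption, or from the hardness of factoring Blum integers [11].

## 3. Pushdown Machines with Look-ahead

It is convenient to describe our targets by machines.

### 3.1 Definitions and Properties

A *machine* has a finite state set $Q$, an initial state $p_0$, a stack alphabet $\Gamma$, and a partial transition map $\tau$. One state $p_f$ is final and has no move. Every other state $p$ is of one of four kinds.

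- A *read state* reads a letter $a$ and goes to $\tau(p,a)$.
- A *push state* pushes a symbol $Z(p)$ and goes to $\tau(p)$.
- A *pop state* pops the top symbol $Z$ and goes to $\tau(p,Z)$.
- A *guess state* goes to one of two distinct states $\tau(p,0)$ and $\tau(p,1)$.

A word is accepted if some computation reads it from $p_0$ to $p_f$, with the stack empty at both ends. A machine without guess states is a *deterministic pushdown machine*. A machine has *look-ahead $k$* if, in accepting computations, the choice at a guess state is determined by that state and the next $k$ unread letters.

**Lemma 2** The language of a machine with look-ahead $k$ has an LR($k$) grammar of size $O(|Q|^2(|Q|+|\Sigma|))$.

Proof: Take a nonterminal $[p,p']$ for each pair of states. The rules are $S\to[p_0,p_f]$, all $[p,p]\to\lambda$, and the following, whenever the transitions are defined:

$$
\begin{aligned}
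[p,\tau(p',a)]&\to[p,p']\,a &&(p'\text{ a read state}),\\
[p,\tau(p',b)]&\to[p,p'] &&(p'\text{ a guess state},\ b\in\{0,1\}),\\
[p,\tau(p'',Z(p'))]&\to[p,p']\,[\tau(p'),p''] &&(p'\text{ a push state},\ p''\text{ a pop state}).
\end{aligned}
$$

Decompose a computation according to its last move, pairing a pop with its matching push. This gives a bijection between the derivation trees of $[p,p']$ and the computations from $p$ to $p'$ with the stack empty at both ends. So the grammar generates the right language.

The parse of a tree follows the corresponding computation in time order. It starts with the reduction $[p_0,p_0]\to\lambda$. A read move gives a shift and a reduction. A guess gives a unit reduction. A push from $p'$ gives the reduction $[\tau(p'),\tau(p')]\to\lambda$. A pop gives a reduction of the top two nonterminals. The last reduction is $S\to[p_0,p_f]$.

Between moves, the current state is the second component of the top nonterminal. Hence the stack determines the next action, except at a guess state. There the next $k$ letters determine it. □

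### 3.2 Representative Samples

A *rule* of a machine is an entry of $\tau$. It is *useful* if some accepting computation uses it. The next definition carries the notions of [1, 14] over to machines.

**Definition 3** Let the target be given by one or more machines. A set of *representative samples* is a finite set of accepted words whose accepting computations together use all useful rules. For a distribution $D$, let $d$ be the minimum, over useful rules, of the probability that a random example has an accepting computation using that rule. □

In the first setting of [14] the learner receives a set of representative samples. In the second it receives $d$. We allow it time polynomial in $s$, in the total length of the samples, and in $1/d$.

## 4. The Comparison Procedure

Fix an integer $m\ge2$ and a finite field $F$ with $q$ elements. This section constructs a procedure that compares two vectors of $F^m$ lying on the stack, with the help of a segment of input called a round. Its control holds only a constant number of field elements, independent of $m$. It carries one bit, the *mode*. A correct round preserves the mode, and a round with few defects erases it.

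### 4.1 The Procedure

**Definition 4** Let $K=2m^3$ and $T=3mK$. A *round* is a word over $F$ divided into *passes* $t=1,\dots,T$. Pass $t$ belongs to *stage* $i=\lceil t/K\rceil$ and consists of $(m+1)^{T-t}$ *blocks*, each of $\min(i,m)$ letters. The $j$-th letter of a block has *label* $j$. The *predecessor* of a letter is the letter with the same label in the preceding block of the round, if there is one. □

All rounds have the same length $\kappa<(m+1)^T$, which depends only on $m$. The divisions are determined by position and are not marked in the word.

Give the $3m$ stages the labels

$$(h_1,\dots,h_{3m})=(1,2,\dots,m,\ \ 1,2,\dots,m,\ \ m,m-1,\dots,1),$$

and let $C_i=\{1,\dots,\min(i,m)\}\setminus\{h_i\}$. Then $C_1=\emptyset$, and every label in $C_i\cup C_{i+1}$ occurs in every block of stage $i$. In each stage $i\ge2$, give the passes labels $g_t$ that run cyclically through $C_i$.

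**Definition 5** A *switch* is a block in which some letter differs from its predecessor. A round is *admissible* if, in every pass $t$ of every stage $i$, no letter with label $h_i$ or $g_t$ differs from its predecessor. □

In an admissible round, let $v_i$ be the common value of label $h_i$ in stage $i$. Let $u_t$ be the common value of label $g_t$ in pass $t$ and in the block preceding that pass.

For $a\in F^m$, let $y(a)$ be the round in which every letter with label $j$ is $a_j$. These are exactly the rounds without a switch, and they are admissible.

The procedure is shown in **Fig. 1**. It uses a *data stack* of letters and a *work stack* of pairs (label, value). The work stack is initially empty. The data stack is touched only when the work stack is empty, so both fit in one pushdown store.

The operation $\mathrm{FIND}(j)$ pops the work stack up to and including the first pair with label $j$, and returns the value of that pair. If there is no such pair, it *fails* and the procedure rejects.

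```
Procedure ROUND
INPUT : a mode μ ∈ {0,1}, a data stack, a round y;
OUTPUT: rejection, or a new mode and a new data stack;
begin
* reject if y is not admissible (tested while y is read);
  for t := 1 to T do                 (let i be the stage of t)
    μ := 1 − μ;
    if μ = 1 then                    (pass t is called fresh)
      empty the work stack;
*     if t is not the first pass of stage i and
*        stage i has had no data operation then
*       if i ≤ 2m then pop a data letter, reject unless it is v_i;
*       else push v_i on the data stack; fi
*     fi
    fi
    for each letter v of pass t, with label j, do
      if μ = 0 and j ∈ C_i then
        if FIND(j) ≠ v then
          reject if FIND(g_t) ≠ u_t;
          μ := 1;                    (a jump)
        fi
      fi
      if μ = 1 then push (j,v) on the work stack; fi
    done
*   reject if t ends stage i and stage i had no data operation;
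  done
  empty the work stack;
end.
```

**Fig. 1** The comparison procedure.

Thus mode 1 writes and mode 0 checks. For an admissible round, the *scan* is the procedure without the starred lines. It depends only on the round and the initial mode.

**Example 6** Let $m=3$, and let $t$ be a late pass of stage 3 with $g_t=1$. Suppose that all earlier blocks are prefixes of $abc$, and that pass $t$ begins with $abc\,ab'c$, where $b'\ne b$.

One of the two scans writes this pass. The other checks it against its copy of pass $t-1$. At $b'$ the latter obtains $\mathrm{FIND}(2)=b$, then $\mathrm{FIND}(1)=a$, and jumps. Now both scans are in mode 1, and both push $(2,b')$. Below this pair their work stacks differ, but each contains only the pairs $(1,a)$, $(2,b)$ and $(3,c)$. □

### 4.2 Correctness

We first show that a fresh pass supplies enough pairs for the near future.

**Lemma 7** If stage $i$ has a fresh pass, then no later FIND in stage $i$ or $i+1$ fails.

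Proof: Consider such a FIND, and let $t$ be the last fresh pass before it. The mode stays 1 throughout pass $t$. So at its end the work stack consists of its $(m+1)^{T-t}$ blocks. Each of these blocks contains every label sought from then until the FIND in question.

Hence each FIND stops, at the latest, in the topmost of these blocks that is still complete. It reduces the number of complete blocks by at most one. A pass with $B$ blocks makes at most $(m-1)B+1\le mB$ calls. The number of calls after pass $t$ is therefore at most

$$m\sum_{t'>t}(m+1)^{T-t'}<(m+1)^{T-t}.$$

So a complete block always remains. □

A scan might avoid fresh passes by jumping in every pass. The test of $g_t$ ensures that this requires many switches.

**Lemma 8** Let $y$ be admissible with fewer than $m$ switches. For either initial mode, every stage completed by the scan has a fresh pass other than its first pass. Moreover, no FIND fails.

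Proof: Cut $y$ before each switch, and call the pieces *eras*. There are at most $m$ eras. Within an era, letters with the same label are equal.

Suppose that stage $i$ is completed and none of its last $K-1$ passes is fresh. At least $K-m\ge m^3$ of these passes contain no switch, and they form at most $m$ intervals. So there are $m^2$ consecutive passes that are not fresh and lie in a single era $E$.

If passes $t$ and $t+1$ are both not fresh, then pass $t$ begins in mode 0 and ends in mode 1, so it contains a jump. Thus each of the first $m(m-1)$ of our passes contains a jump.

Each jump obtains two pairs from FIND. The first has a value different from the value of its label in $E$, so it comes from an era before $E$. The second lies deeper in the stack, so it also comes from an era before $E$. All these pairs were already on the work stack when our passes began. Hence they are obtained in decreasing order of their positions in $y$.

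Divide the jumps into $m-1$ groups of $m$ consecutive jumps. Fix a group, and let $j\in C_i$ be the label at which its first jump occurs. That jump obtains a pair with label $j$ whose value differs from the value of $j$ in $E$. Some pass $t$ of the group has $g_t=j$. Its jump obtains a pair with label $j$ and value $u_t$, which is the value of $j$ in $E$. These two pairs come from different eras.

So within each group the sequence of pairs moves to an earlier era at least once. It therefore meets at least $m$ eras, all before $E$. This is a contradiction, and the first claim follows.

Stage 1 makes no call of FIND. A call in stage $i+1$ comes after stage $i$ has been completed. The second claim now follows from Lemma 7. □

**Lemma 9** Let $y$ be admissible with at least one and fewer than $m$ switches. Then the scans with initial modes 0 and 1 either both reject, or both finish in the same mode.

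Proof: By Lemma 8, no FIND fails in either scan. Let $l$ be the first position of $y$ whose letter differs from its predecessor. Say it lies in pass $t$ of stage $i$. Before $l$, all letters with a given label $j$ have one value $a_j$. So neither scan has jumped or rejected, and their modes are opposite.

Let $j$ be the label at $l$. By admissibility, $j\in C_i$. The scan in mode 0 obtains $\mathrm{FIND}(j)=a_j\ne y_l$. It then obtains $\mathrm{FIND}(g_t)=a_{g_t}$. This equals $u_t$, because label $g_t$ has value $u_t$ in the block preceding pass $t$. So this scan jumps, and both scans push $(j,y_l)$.

From now on we maintain the following invariant. The modes are equal. The work stacks are $\alpha_0\gamma$ and $\alpha_1\gamma$, with the top on the right, where all pairs in $\alpha_0$ and $\alpha_1$ come from positions before $l$.

Flipping the mode, emptying the work stack and pushing a pair all preserve the invariant. Consider $\mathrm{FIND}(j')$. If label $j'$ occurs in $\gamma$, both scans pop the same pairs. Otherwise both pop all of $\gamma$ and, since neither call fails, both return $a_{j'}$. In either case the answers agree and the invariant persists. Hence the two scans make the same decisions until they reject or finish. □

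In the next theorem, data stacks are written from the top downward and contain at least $2m$ letters.

**Theorem 10** The procedure ROUND has the following properties.

(1) On $y(a)$, it rejects unless the data stack has the form $a\,a\,\beta$. In that case it leaves the data stack $a\,\beta$ and returns the initial mode.

(2) On a round with at least one and fewer than $m$ switches, its output does not depend on the initial mode.

Proof: (1) By Lemma 8 no FIND fails, and every $\mathrm{FIND}(j)$ returns $a_j$. So the scan never jumps or rejects. The mode is flipped $T$ times, and $T$ is even. By Lemma 8 each stage reaches its data operation, with $v_i=a_{h_i}$. These operations pop and test $a_1,\dots,a_m$ twice, and then push $a_m,\dots,a_1$.

(2) If the round is not admissible, both executions reject. Otherwise apply Lemma 9. If both scans reject, so do both executions. If both scans finish, their final modes agree. By Lemma 8 both executions then attempt the same data operations, one per stage, in the same order and with the same values $v_i$. So both reject, or both leave the same data stack. □

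## 5. Constructing Hard Targets

Let $n$ be large compared with $m$. Let $q$ be the power of two with $n\le q<2n$, and let $R=n^e$. Regard $F^m$ as a subset of $\{0,1\}^n$ by writing vectors in binary and padding with zeros. Let $f:F^m\to\{0,1\}$ have a branching program with at most $R$ nodes.

We consider words

$$w=x\,y^{(1)}\cdots y^{(R-1)},$$

where $x\in F^{mR}$ and each $y^{(r)}$ is a round. The *well-formed* words are

$$w(a)=(a_m\cdots a_1)^R\,y(a)^{R-1}\qquad(a\in F^m).$$

While reading $x$, a finite control can run the branching program. It stores the current node, and advances whenever it reads the letter containing the bit tested at that node. Let $\mu_f(x)=1$ if the accepting sink has been reached at the end of $x$, and $\mu_f(x)=0$ otherwise. Each group of $m$ letters gives at least one step, so $\mu_f((a_m\cdots a_1)^R)=f(a)$.

### 5.1 Selecting the Mode by Look-ahead

A *guard* is a vector $\rho\in F^\kappa$. A round $y$ *passes* the guard if, for every block $B$,

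$$\sum_{l}\rho_l\,(y_l-y_{l^-})=0,$$

where $l$ ranges over the positions of $B$ that have a predecessor $l^-$.

A round without switches always passes. If $\rho$ is uniformly random, the sums belonging to the switches of a fixed round are independent and uniform in $F$. Hence

$$\Pr_\rho[\,y\text{ passes}\,]\le q^{-m}\quad\text{whenever } y \text{ has at least } m \text{ switches.}\tag{1}$$

Let $L_{f,\rho}$ be the language accepted by the algorithm in **Fig. 2**.

```
Algorithm TARGET
INPUT : a word x y(1) ... y(R−1)   (other lengths are rejected);
begin
  push x on the data stack;  μ := μ_f(x);
  for r := 1 to R−1 do
    if y(r) does not pass the guard ρ then μ := 0; fi
    run ROUND on y(r), updating μ and the data stack;
  done
  accept iff μ = 1;
end.
```

**Fig. 2** The target language.

**Lemma 11** Let $s=n^{6e+28}$. For fixed $m$ and all large $n$, the language $L_{f,\rho}$ has an LR($\kappa$) grammar of size at most $s$. Its letter-by-letter binary encoding has an LR($\kappa\log_2q$) grammar of size at most $s$. In both cases the words have length at most $s$.

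Proof: We implement Fig. 2 by a machine. At the start of each round it guesses whether the round passes the guard. It stores the guess, evaluates the guard while running ROUND, and rejects at the end of the round if the guess was wrong. There are no other guesses, so the machine has look-ahead $\kappa$.

The machine keeps a bottom marker on its stack. It recognizes that the work stack is empty by popping a symbol that is not a pair and pushing it back. Before accepting, it empties the whole stack.

Its state holds the input position, which has $O(R)$ values and determines the pass, stage, label and guard coefficients. The state also holds a node of the branching program, a bounded amount of further control information, and the following elements of $F$:

- the current letter, and a value just popped;
- the latest values of the labels $h_i$ and $g_t$ of the present pass and of the next pass, which suffice to test admissibility and to supply $v_i$ and $u_t$;
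- two partial sums of the guard, one for the present block and one for the next.

These are eight elements. The binary version needs a ninth for a partly read letter. Hence $|Q|=O(R^2q^9)$, where only the hidden constant depends on $m$. Lemma 2 gives a grammar of size $O(R^6q^{27})=O(n^{6e+27})$. The words have length $O(R\log q)$. □

Call a word *bad for $\rho$* if one of its rounds has at least $m$ switches and passes the guard. By (1), any fixed word is bad with probability at most $Rq^{-m}$. No well-formed word is bad.

**Lemma 12** There is a set $P$, independent of $f$ and $\rho$ and decidable in time polynomial in $n$, that contains no well-formed word and has the following property. For every word $w$ that is not bad for $\rho$,

$$w\in L_{f,\rho}\iff w\in P\cup\{w(a)\mid f(a)=1\}.$$

Proof: Let the *ideal* algorithm be Fig. 2 with the condition "does not pass the guard" replaced by "has a switch". Let $P$ be the set it accepts when $\mu_f(x)$ is replaced by 0.

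If $w$ is not bad, the real and ideal algorithms obtain the same output from each round. On a round without switches, neither resets the mode. On a round with at least $m$ switches, both reset it. On any other round the initial mode is irrelevant, by Theorem 10(2).

It remains to analyze the ideal algorithm. Suppose that some round has a switch, and take the first one. By Theorem 10(1), neither rejection in the earlier rounds nor the data stack they leave depends on the mode. The mode is then reset. So acceptance does not depend on $\mu_f(x)$, and $w$ is accepted iff $w\in P$.

Suppose that no round has a switch. By Theorem 10(1) and induction on the rounds, all rounds avoid rejection iff $w=w(a)$ for some $a$. In that case the final mode is the initial one. So $w\notin P$, and $w$ is accepted iff $w=w(a)$ with $f(a)=1$. □

**Theorem 13** Under Assumption 1, for every integer $c\ge2$ there is a constant $k=2^{O(c^4\log c)}$ such that LR($k$) grammars of size at most $s$ are not learnable in time $O(s^c)$. The same holds for LR($\lfloor k\log_2s\rfloor$) grammars of size at most $s$ over a binary alphabet.

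Proof: Put $m=(6e+28)c+e+1$ and $k=\kappa<(m+1)^{6m^4}$. Suppose that a learner runs in time $As^c$ for a constant $A$. Take $s=n^{6e+28}$. Then

$$As^c\cdot Rq^{-m}\le A/n.\tag{2}$$

We construct a distinguisher with an oracle $\varphi$, which it uses only on $F^m$. It runs the learner, cutting off both the learner and the evaluation of its hypothesis at the time bound.

- To supply an example, it chooses $a\in F^m$ uniformly and returns $(w(a),\varphi(a))$.
- It answers a query $w(a)$ by $\varphi(a)$, and any other query by membership in $P$.

When it has the hypothesis $H$, it chooses a new uniform $a$ and outputs 1 iff $H$ classifies $w(a)$ as $\varphi(a)$. It outputs 0 if a cutoff occurs. Since $m$ is constant, this takes time polynomial in $n$.

Suppose that $\varphi$ is uniformly random. The last $a$ has been used before with probability at most $As^cq^{-m}$. Otherwise $\varphi(a)$ is independent of $H$. So the output is 1 with probability at most $1/2+A/n$.

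Now suppose that $\varphi=f_\theta$, and let $f$ be its restriction to $F^m$. Choose $\rho$ uniformly. Compare the simulation with a true run of the learner on $L_{f,\rho}$, under the uniform distribution on well-formed words, using the same random choices.

By Lemma 11 this target is legitimate for every $\rho$. So the true run classifies a new example correctly with probability at least $(1-\delta)(1-\varepsilon)\ge9/16$.

By Lemma 12, the two runs coincide unless the simulation asks a query that is bad for $\rho$. The simulation is independent of $\rho$. Hence, by (2) and the union bound, this happens with probability at most $A/n$. The distinguisher therefore outputs 1 with probability at least $9/16-A/n$, contradicting Assumption 1.

For the binary alphabet, use the encoded language of Lemma 11 and note that $q\le s$. A binary query whose length is not a multiple of $\log_2q$ is answered negatively. □

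**Corollary 14** Under Assumption 1, the following hold.

- LR($k$) grammars are not learnable in time $g(k)\,s^{O(1)}$ for any function $g$.
- If $k(s)/\log s\to\infty$, then LR($k(s)$) grammars of size at most $s$ over a binary alphabet are not learnable in polynomial time.
- Both statements also hold for exact learning from membership and equivalence queries, with any class of hypotheses that can be evaluated in polynomial time.

Proof: The first two statements are immediate from Theorem 13. For the third, replace each equivalence query by a test on random examples [2]. This gives a PAC learner, with a polynomial overhead whose degree does not depend on $k$. □

### 5.2 Supplying a Set of Representative Samples

The guesses can also be replaced by a single choice between two deterministic machines. In this form the lower bound survives both kinds of extra help.

**Theorem 15** Under Assumption 1, unions of two disjoint languages, each given by a deterministic pushdown machine, are not learnable in polynomial time, even over a binary alphabet. Over alphabets of polynomial size, this remains true if the learner is given $d$ and a set of representative samples, and may use time polynomial in $s$, $1/d$ and the total length of the samples.

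Proof: Define two machines that run Fig. 2 without its resetting line.

- $M_1$ starts with mode $\mu_f(x)$, and also requires that every round pass the guard.
- $M_0$ starts with mode 0, and also requires that some round fail to pass it.

They are deterministic, their languages are disjoint, and their numbers of states are bounded as in Lemma 11. Let $L$ be the union of their languages. Let $P'$ be the set accepted from mode 0 with no resets and no guard. By Theorem 10(1), $P'$ contains no word whose rounds are all free of switches.

We claim that Lemma 12 holds with $L$ and $P'$ in place of $L_{f,\rho}$ and $P$. Let $w$ be a word that is not bad. If some round fails the guard, then $w$ is not well-formed, and $w\in L$ iff $w\in P'$. Otherwise every round has fewer than $m$ switches. If some round has a switch, Theorem 10 shows that the result of the computation up to the end of the first such round is independent of the initial mode. Again $w\in L$ iff $w\in P'$. If no round has a switch, then $w\in L$ iff $w=w(a)$ with $f(a)=1$. This proves the claim. The proof of Theorem 13 now gives the first statement.

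For the second statement we add short test words. The state sets and stack alphabets of $M_0$ and $M_1$ can be chosen independently of $f$ and $\rho$. From any configuration, each machine makes only finitely many moves without reading, since its only loops between reads shorten the stack.

Extend each $M_b$ as follows, using two new bottom symbols $\top$ and $\bot$.

(1) Add a read state *sink* that loops on $F$. Turn the old final state into a read state. Send every undefined move on a letter of $F$ or an old stack symbol to *sink*. An old pop state that pops $\bot$ pushes it back and goes to *sink*.

(2) On a new letter $\$_b$, every read state from (1) or from $M_b$ empties the stack and accepts.

(3) On a new letter $\triangleleft$, the old final state pops one symbol, and accepts iff it is $\top$.

(4) A new initial state reads one *start letter*. On $\triangleright$, it pushes $\top$ and starts $M_b$. On $\triangleright_b$, it pushes $\top$ and enters the old final state. On $\langle b,p,Z\rangle$, it pushes $\bot$, then $Z$, and enters $p$. Here $p$ is an old state or *sink*, and $Z$ is an old stack symbol or $\lambda$.

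The extended machine accepts exactly the following words:

- $\triangleright w\triangleleft$ with $w\in L(M_b)$;
- $\triangleright_b\triangleleft$;
- $z\,w\,\$_b$, where $z$ is any of its start letters and $w\in F^*$.

So the two languages are still disjoint, and the words of the last two kinds do not depend on $f$ or $\rho$.

For both values of $b$, put in a set $S$ the word $\triangleright_b\triangleleft$ and all words $z\,w\,\$_b$ with $z\ne\triangleright_b$ and $|w|\le1$. Then $S$ is a set of representative samples. Indeed, the rules of (3) are used by $\triangleright_b\triangleleft$, and the removal of $\top$ in (2) is used by $\triangleright\$_b$. Every start letter occurs in $S$. Every other useful rule is used by a word $\langle b,p,Z\rangle w\$_b$ that places the machine in the required state, with the required top symbol and next letter.

Let $D$ be the equal mixture of the uniform distributions on $S$ and on the words $\triangleright w(a)\triangleleft$. Every useful rule has probability at least $1/(2|S|)$, and the rule that reads $\triangleright_b$ has exactly this probability. So $d=1/(2|S|)$.

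Both $S$ and $d$ are independent of $f$ and $\rho$. The sizes of the machines, the total length of $S$, and $1/d$ are bounded by a polynomial in $n$ whose degree does not depend on $m$. Hence a polynomial time learner runs in time $O(n^{c'})$ with $c'$ an integer independent of $m$. Choose $m=c'+e+1$.

The distinguisher of Theorem 13 can supply $S$ and $d$, sample from $D$, and answer queries on the new words. A hypothesis of error at most $1/8$ under $D$ has error at most $1/4$ on the words $\triangleright w(a)\triangleleft$. So the distinguisher again outputs 1 with probability at least $9/16-O(1/n)$ for $f_\theta$, and at most $1/2+O(1/n)$ for a random function. This contradicts Assumption 1. □

## 6. Conclusions

Assuming pseudorandom functions with polynomial size branching programs, we have obtained two limits on learning from random examples and membership queries.

- Any polynomial time bound for learning LR($k$) grammars must have a degree that grows with $k$.
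- One choice between two disjoint deterministic pushdown languages already rules out polynomial time. Neither representative samples for the transitions nor a bound on the rarest transition changes this.

Two questions remain. The first is whether LR(1) grammars, or single deterministic pushdown machines, are learnable in polynomial time. Our construction needs the verdict of the guard before the round is parsed, so it does not settle this case.

The second is whether LR($k$) grammars become learnable from a set of representative samples that covers every *production*. Covering productions can reveal more than covering transitions, and Theorem 15 does not exclude this. A learner of that kind, with degree independent of $k$, would combine with Theorem 13 to show that the extra information proposed in [14] strictly increases what can be PAC learned for this family.
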